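# The Bounded-Memory Reconstruction Problem on Arbitrary Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bit is broadcast down a noisy tree and must be recovered by message passing, with every message confined to $L$ symbols. Evans, Kenyon, Peres and Schulman conjectured that no fixed $L$ reaches the threshold of belief propagation. This is known for regular trees, with a gap lying between two unspecified powers of $L$. Here the problem is treated for every tree, every $L\ge2$ and arbitrary local rules. The threshold is bounded on both sides by a branching number in which a vertex that diverts a fraction $q$ of the flow from its largest child pays an average toll of order $q\log(1+1/(L^2q))$. The tolls in the two bounds differ by an absolute constant factor. It follows that the conjecture holds on every tree of bounded degree and branching number above one, with a gap of order exactly $L^{-2}$. Without a degree bound it can fail, and the smallest alphabet that closes the gap can be finite and arbitrarily large.

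## I. Introduction

Inference in a hierarchical model proceeds by repeated summarization. Each node condenses what its descendants have learned into a message about its own hidden variable, and its parent sees nothing else. Belief propagation (BP) does this optimally on trees, but its messages are real numbers. Any implementation rounds them, and the rounding losses compound from layer to layer.

The standard model for studying this loss is broadcasting on trees. It underlies phylogenetic inference and community detection (see [1]), and has recently served as a model of language [2]. A bit is copied along each edge of a tree $T$ with correlation $\theta$, and is to be guessed from the values at a large depth. Extending results for regular trees [3], [4], Evans, Kenyon, Peres and Schulman [5] showed that BP succeeds when $\theta^2\,\mathrm{br}(T)>1$ and fails when $\theta^2\,\mathrm{br}(T)<1$, where $\mathrm{br}(T)$ is the branching number [6]. This is the Kesten–Stigum (KS) threshold. They conjectured that message passing over a fixed finite alphabet cannot reach it (see [1, Conjecture 2]).

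Mossel [7] verified the conjecture on periodic trees for binary messages and a single odd rule. The closest work is that of Jain, Koehler, Liu and Mossel [1], who proved it for every $L$ on the $d$-ary tree, with one rule per level. They place the gap between $L^{-C_d}$ and $L^{-c_d}$ for some $c_d,C_d>0$. Their argument follows one distributional recursion, and so uses the fact that all subtrees at a level are alike. It does not determine the exponent, and it does not cover the general trees of [5].

We treat all trees and all rules. Our main result identifies the cost of an $L$-symbol message at a vertex, up to an absolute constant, as a function of how evenly information arrives from its children. It proves the conjecture on all trees of bounded degree with $\mathrm{br}(T)>1$, and shows that the exponent is $2$. It also exhibits two behaviors absent from regular trees. On unbalanced trees the gap can fall only logarithmically over a long range of $L$. On trees of unbounded degree it can vanish at a finite $L$.

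The converse rests on one observation. A variable with $L$ atoms that is dominated by a Gaussian in the convex order leaves unused room around each atom. Independent noise with variance a small multiple of $L^{-2}$ can be hidden there, so that much of a sibling's contribution adds almost nothing to the bound.

As in [1], we track posterior means, control their fourth moments and compare them with Gaussians. Comparing experiments in the convex order goes back to Blackwell [8], and channel comparisons were applied to broadcasting in [5], [9]. Splitting a variable into a dominated part and a remainder is the idea behind barycentric transport costs [10]. That a small memory accumulates many weak signals inefficiently is known on paths, as the coin problem [11], [12]. A third-order estimate like the one in Lemma 5 appears for mass diffusion in [13]. Our quantizer is a compander [14].

Section II sets up the model and states the main theorem, whose two halves are proved in the Appendices. Section III derives the threshold. Section IV works out examples, and Section V concludes.

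## II. Problem Formulation

Let $T$ be an infinite tree with root $o$, in which every vertex $u$ has a finite, nonempty set $\mathrm{ch}(u)$ of children. Write $|u|$ for the depth of $u$, and $T_n=\{u:|u|\le n\}$. Fix $\theta\in(0,1)$ and an integer $L\ge2$. The spin $X_o$ is uniform on $\{\pm1\}$. Independently along each edge, the child's spin equals the parent's with probability $(1+\theta)/2$. Logarithms are natural.

In an $(n,L)$ *protocol*, every $u\in T_n$ produces a message $Y_u\in\{1,\dots,L\}$. It is a randomized function of $X_u$ if $|u|=n$, and of $(Y_v)_{v\in\mathrm{ch}(u)}$ otherwise. The rules use independent randomness and may depend on $T$, $n$, $\theta$ and $u$. The *score* of $u$ is $S_u=\mathbb E[X_u\mid Y_u]$.

**Definition 1 (Accuracy).** $I_n$ is the supremum of $\mathbb E S_o^2$ over all $(n,L)$ protocols.

The best guess of $X_o$ is correct with probability $(1+\mathbb E|S_o|)/2$, and $\mathbb ES_o^2\le\mathbb E|S_o|\le(\mathbb ES_o^2)^{1/2}$. So $I_n$ measures the advantage over random guessing. It is nonincreasing in $n$, because a vertex that knows its spin can simulate its descendants.

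A *flow* is a function $\mu\ge0$ on the vertices with $\mu(u)=\sum_{v\in\mathrm{ch}(u)}\mu(v)$. On $T_n$ this is required for $|u|<n$. A flow comes with a choice, at each vertex, of one child of largest flow, called *heavy*. Edges to the other children are *light*. When $\mu(u)>0$, let $q(u)$ be the fraction of $\mu(u)$ that leaves along light edges.

**Definition 2 (Toll and capacity).** The *toll* of a vertex $v$ with $\mu(v)>0$ is
$$
\tau(v)=\prod_{(u,u')}\Big(1+\frac1{L^2q(u)}\Big),
$$
where the product runs over the light edges $(u,u')$, $u'\in\mathrm{ch}(u)$, on the path from $o$ to $v$. For $\alpha>0$, $\mathrm{Cap}_n(\alpha)$ is the supremum of $\mu(o)$ over flows on $T_n$ such that $\mu(v)\tau(v)^\alpha\le\theta^{2|v|}$ whenever $\mu(v)>0$.

Averaged over the flow through $u$, the logarithm of the toll charged at $u$ is $q\log(1+1/(L^2q))$, where $q=q(u)$. This is of order $L^{-2}$ for all $q\ge L^{-2}$, and it tends to zero with $q$.

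**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all $T$, $n$, $\theta$ and $L\ge2$,*
$$
\frac{\mathrm{Cap}_n(C)}{L^2+C}\ \le\ I_n\ \le\ 5\,\mathrm{Cap}_n(c).
$$

*Proof.* See Appendix A for the lower bound and Appendix B for the upper bound. ∎

The Appendices obtain the theorem from the following two local statements, which we also use directly.

**Lemma 1.** *There is an absolute constant $C\ge1$ with the following property. Let $g:T_n\to[0,1]$, and suppose that every $u$ with $|u|<n$ satisfies*
$$
g(u)\le\theta^2\max_{v\in\mathrm{ch}(u)}g(v)\qquad\text{or}\qquad(1+CL^{-2})\,g(u)\le\theta^2\sum_{v\in\mathrm{ch}(u)}g(v).
$$
*Then $I_n\ge g(o)/(L^2+C)$.*

For positive numbers sorted as $a_1\ge\dots\ge a_d$, put $r=a_2+\dots+a_d$ and
$$
F(a_1,\dots,a_d)=a_1+\lambda r,\qquad\lambda=\Big(1+\frac{a_1+r}{L^2r}\Big)^{-\kappa},\tag{1}
$$
with $F=a_1$ if $d=1$. The function $F$ is homogeneous of degree one.

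**Lemma 2.** *There is an absolute constant $\kappa\in(0,1)$ with the following property. Let $A:T_n\to(0,\infty)$. Suppose that every $u$ either has $A(u)\ge1$, or has $|u|<n$ and $A(u)\ge\theta^2F\big((A(v))_{v\in\mathrm{ch}(u)}\big)$. Then $I_n\le5A(o)$.*

## III. Threshold of Bounded-Memory Reconstruction

The branching number $\mathrm{br}(T)$ is the supremum of those $b\ge1$ for which $T$ carries a nonzero flow with $\mu(v)\le b^{-|v|}$ for all $v$ [6]. Define $\mathrm{br}_{L,\alpha}(T)$ in the same way, under the stronger constraint $\mu(v)\tau(v)^\alpha\le b^{-|v|}$. We assume $\mathrm{br}(T)<\infty$.

**Definition 3.** The *$L$-symbol threshold* is $\theta_L=\inf\{\theta:\lim_nI_n>0\}$, with $\inf\emptyset=1$. The *gap* to the KS threshold is $\gamma_L=\log\big(\theta_L^2\,\mathrm{br}(T)\big)$.

Replacing a message by an independent copy with probability $1-s$ preserves its law and multiplies its score by $s$. We call this *attenuation*. It simulates any smaller value of $\theta$, so $\lim_n I_n>0$ for all $\theta>\theta_L$. The conjecture of [5] holds on $T$ precisely when $\gamma_L>0$ for every $L$.

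**Theorem 2.** *For every $T$ and $L\ge2$,*
$$
\mathrm{br}_{L,C}(T)\le\theta_L^{-2}\le\mathrm{br}_{L,c}(T),\qquad0\le\gamma_L\le CL^{-2}.
$$

*Proof.* If $\theta^{-2}<\mathrm{br}_{L,C}(T)$, one nonzero flow is feasible for every $\mathrm{Cap}_n(C)$. Theorem 1 then gives $\lim_nI_n>0$.

Conversely, suppose $\lim_nI_n>0$. Then there are flows $\mu_n$, feasible for $\mathrm{Cap}_n(c)$, with $\mu_n(o)$ bounded away from zero. Pass to a subsequence along which $\mu_n$ converges pointwise and each heavy child is eventually constant. The limit $\mu$ is a nonzero flow. If $\mu(v)>0$, every light edge above $v$ has $q>0$ in the limit, so the tolls at $v$ converge. Hence $\theta^{-2}\le\mathrm{br}_{L,c}(T)$.

Since $\tau\ge1$, we get $\gamma_L\ge0$. Finally, take a nonzero flow with $\mu(v)\le b^{-|v|}$. The function $g(v)=\mu(v)b^{|v|}$ satisfies Lemma 1 whenever $\theta^2b\ge1+CL^{-2}$. Letting $b$ tend to $\mathrm{br}(T)$ gives $\gamma_L\le CL^{-2}$. ∎

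## IV. Examples

### A. Trees of Bounded Degree

No symmetry or periodicity is assumed here. A degree bound forces an efficient flow to use light edges with positive frequency, and each of them is charged.

**Corollary 1.** *Suppose that every vertex has at most $\Delta$ children and that $B=\mathrm{br}(T)>1$. There is $c(\Delta,B)>0$ such that, for all $L\ge2$,*
$$
c(\Delta,B)\,L^{-2}\le\gamma_L\le CL^{-2}.
$$

*Proof.* Only the lower bound remains. Choose $x\in(0,1)$ with $1+\Delta x\le B^{1/4}$, and $\beta>0$ with $x^{-\beta}=B^{1/4}$. Let $\mu$ be a nonzero flow with $\mu(v)\tau(v)^c\le b^{-|v|}$, where $b>\sqrt B$. Let $h(v)$ count the light edges above $v$, so that $\tau(v)\ge(1+L^{-2})^{h(v)}$.

Since $\sum_{|v|=n}x^{h(v)}\le(1+\Delta x)^n$, at most $B^{n/2}$ vertices of depth $n$ have $h(v)\le\beta n$. Their total flow is at most $(\sqrt B/b)^n$, which is summable.

View $\mu$ as a measure on rays. For large $n_0$, the rays that avoid these vertices at all depths $n\ge n_0$ have positive measure. Restricting $\mu$ to them gives a nonzero flow $\mu'$ with
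$$
\mu'(v)\le\big(b(1+L^{-2})^{c\beta}\big)^{-|v|}\qquad(|v|\ge n_0).
$$
A small multiple of $\mu'$ satisfies this at all depths, so $b(1+L^{-2})^{c\beta}\le B$. Theorem 2 now gives $\gamma_L\ge\min\{\frac12\log B,\ c\beta\log(1+L^{-2})\}$. ∎

### B. Unbalanced Binary Trees

Fix $m\ge1$. Let the root be a *fork*, and let every fork have two descending paths, of lengths $1$ and $m$, each ending in a fork. Define $b>1$ by $b^{-1}+b^{-m}=1$, and put $q=b^{-m}\le\frac12$.

Consider the unit flow that splits in proportions $(1-q,q)$ at each fork. It satisfies $b^{-|v|-m}\le\mu(v)\le b^{-|v|}$. The upper bound gives $\mathrm{br}(T)\ge b$. The lower bound shows that level $n$ has at most $b^{n+m}$ vertices, so $\mathrm{br}(T)=b$.

**Corollary 2.** *Let $\ell=\log(1+1/(L^2q))$. For all $m\ge1$ and $L\ge2$,*
$$
\frac{\kappa}{25}\cdot\frac\ell m\le\gamma_L\le C\,\frac\ell m .
$$

*Proof.* The flow above has $\tau(v)\le e^{\ell(|v|/m+1)}$. After rescaling it, Theorem 2 gives the upper bound.

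For the lower bound, both $\ell$ and $\log2$ are at most $\log(1/q)=-m\log(1-q)\le2mq$. Hence $\ell/m\le3q\min\{1,\ell\}$. Put $\gamma=\kappa\ell/(25m)$ and $y=e^\gamma/b<1$. Since $y+y^m\ge1$ and $y^m=qe^{m\gamma}$,
$$
\begin{aligned}
F(y,y^m)&\le e^\gamma(1-q)+q\,e^{(1+\kappa)m\gamma-\kappa\ell}\\
&\le1+2\gamma-q\big(1-e^{-\kappa\ell/2}\big)\\
&\le1+\big(\tfrac6{25}-\tfrac14\big)\kappa q\min\{1,\ell\}\le1 .
\end{aligned}
$$
Let $j(v)$ be the distance from $v$ down to the nearest fork, with $j=0$ at forks. Then $A(v)=y^{\,j(v)-m}(\theta^2/y)^{n-|v|}$ satisfies Lemma 2. So $I_n\to0$ whenever $\theta^2<y$. ∎

As $m\to\infty$, $q\sim(\log m)/m$. The gap therefore decreases only logarithmically until $L$ reaches about $\sqrt{m/\log m}$, and it decreases like $L^{-2}$ afterwards.

### C. Spherically Symmetric Trees

Let every vertex of depth $j$ have $d_j$ children. Put $N_n=d_0\cdots d_{n-1}$, let $k_n$ be the number of $j<n$ with $d_j\ge2$, and define
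$$
\Lambda(t)=\liminf_{n\to\infty}\frac{\log N_n-t\,k_n}{n}.
$$
For these trees $\log\mathrm{br}(T)=\Lambda(0)$ [6].

**Corollary 3.** *There is an absolute constant $c'>0$ such that*
$$
\Lambda(CL^{-2})\le\log\theta_L^{-2}\le\Lambda(c'L^{-2}).
$$

*Proof.* Suppose $\log\theta^{-2}<\Lambda(CL^{-2})$. Then $\theta^{-2j}e^{Ck_j/L^2}/N_j$ is bounded in $j$. A small multiple of it, evaluated at $j=|v|$, satisfies Lemma 1 for all $n$.

For $d\ge2$ equal arguments, (1) gives
$$
F(a,\dots,a)\le\tfrac12\big(1+(1+L^{-2})^{-\kappa}\big)\,da\le e^{-c'/L^2}da
$$
for an absolute $c'\in(0,1)$. So Lemma 2 applies with $A(v)=\theta^{2(n-j)}(N_n/N_j)e^{-c'(k_n-k_j)/L^2}$, where $j=|v|$. It gives $I_n\le5\theta^{2n}N_ne^{-c'k_n/L^2}$, which proves the upper bound. ∎

On the $d$-ary tree this reads $c'L^{-2}\le\log(d\theta_L^2)\le CL^{-2}$. The exponent in the power law of [1, Theorem 3] is therefore $2$.

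### D. Counterexamples with Unbounded Degree

**Corollary 4.** *There is a tree with $\mathrm{br}(T)=2$ and $\gamma_2=0$. Moreover, for each $t\in(0,\log\frac32)$, there is a tree with $\mathrm{br}(T)=2$ on which $\gamma_L>0$ for $L^2<c'/t$ and $\gamma_L=0$ for $L^2\ge C/t$.*

*Proof.* Consider two degree sequences. The *sparse* sequence has $d_{i^2}=2^{2i+1}$ for $i\ge0$ and $d_j=1$ otherwise. It gives $\log N_n=n\log2+O(\sqrt n)$ and $k_n=O(\sqrt n)$. Thus $\Lambda\equiv\log2$, and Corollary 3 proves the first claim.

The *dense* sequence has $d_j\in\{2,3\}$, arranged so that $\log N_n=n(\log2+t)+O(1)$. Concatenate initial segments of the two sequences alternately, giving the $i$th segment length $2^{i^2}$. If $D_n$ of the first $n$ levels are dense, then
$$
\log N_n-sk_n=n\log2+(t-s)D_n+o(n).
$$
Since $\liminf D_n/n=0$ and $\limsup D_n/n=1$, we get $\Lambda(s)=\log2-(s-t)_+$. Apply Corollary 3. ∎

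## V. Conclusion

The loss caused by $L$-symbol messages on an arbitrary tree is described by a local toll on flows, determined up to an absolute constant factor. Bounded degree forces a gap of order $L^{-2}$ to the KS threshold, while sparse branching can remove the gap altogether. The constants $c$ and $C$ have not been optimized. Because they differ, our bounds do not give the exact value of $\theta_L$, and they do not decide whether $\gamma_L=0$ in every borderline case of unbounded degree.

## Appendix A. Achievability of Theorem 1

For integrable variables, write $Z\preceq Z'$ if $\mathbb Ef(Z)\le\mathbb Ef(Z')$ for all convex $f$. Both Appendices use the following standard facts [15].

- The order is preserved by scaling, mixtures and independent sums.
- For centered variables, it is equivalent to $\mathbb E(Z-x)_+\le\mathbb E(Z'-x)_+$ for all $x$, and also to $\mathbb E|Z-x|\le\mathbb E|Z'-x|$ for all $x$.
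- (Strassen [16].) $Z\preceq Z'$ if and only if there is a coupling with $\mathbb E[Z'\mid Z]=Z$.

A random variable or vector is *symmetric* if it has the same law as its negative. The *kurtosis* of $Z$ is $\mathbb EZ^4/(\mathbb EZ^2)^2$.

**Combining messages.** Suppose that two observations of a uniform spin are conditionally independent given the spin, and have posterior means $t,t'\in(-1,1)$. Their joint law has density $1+tt'$ with respect to the product of the marginals. By Bayes' rule, the law of the combined posterior mean $t\boxplus t'$ is given by
$$
\mathbb Ef(t\boxplus t')=\mathbb E\Big[(1+tt')\,f\Big(\frac{t+t'}{1+tt'}\Big)\Big],\tag{2}
$$
where $t,t'$ are independent on the right. We use (2) to define $\boxplus$ for all finitely supported centered laws on $(-1,1)$. The posterior mean $\hat S_u$ of $X_u$ given its children's messages has the law of $\boxplus_v\,\theta S_v$, and $S_u=\mathbb E[\hat S_u\mid Y_u]$.

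**Lemma 3.** *The operation $\boxplus$ is monotone for $\preceq$ in each argument. If $t_1,\dots,t_d$ are independent and symmetric, then $t_1\boxplus\dots\boxplus t_d$ is symmetric and*
$$
t_1\boxplus\dots\boxplus t_d\preceq t_1+\dots+t_d .
$$

*Proof.* For convex $f$, the function $(x,y)\mapsto yf(x/y)$ is convex on $y>0$. So the integrand in (2) is convex in each of $t$ and $t'$ separately, which gives monotonicity. Symmetry is clear from (2).

By induction and by conditioning on absolute values, it suffices to prove the inequality for $t=\pm a$ and $t'=\pm b$, with uniform signs and $a\ge b\ge0$. By symmetry, it suffices to test $(\,\cdot-x)_+$ with $x\ge0$. Let $E$ be the set of sign patterns for which $(t+t')/(1+tt')>x$. It is $\emptyset$, $\{++\}$ or $\{++,+-\}$, so $\mathbb E[tt'\mathbf 1_E]\ge0$. Hence
$$
\mathbb E(t\boxplus t'-x)_+=\mathbb E[(t+t'-x-xtt')\mathbf 1_E]\le\mathbb E(t+t'-x)_+ .\qquad∎
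$$

**Quantization.** An unbalanced merge does little to reduce kurtosis, so the quantizer itself must keep the kurtosis bounded.

**Lemma 4.** *There is an absolute $C\ge1$ with the following property. Let $\hat S$ be a symmetric posterior mean with $\mathbb E\hat S^2\ge\sigma^2/(1+L^{-2})$ and $\mathbb E\hat S^4\le100\sigma^4$, where $\sigma>0$. Then some randomized $L$-valued function of $\hat S$ has a symmetric score $S$ with kurtosis at most $100$ and $\mathbb ES^2\ge\sigma^2/(1+CL^{-2})$.*

*Proof.* Put $W=\hat S/\sigma$, $J=\lfloor L/2\rfloor$ and $\eta=L^{-2}+808J^{-2}=O(L^{-2})$. The sign of $0$ is decided by a fair coin.

If $\eta>1/16$, then $L$ is bounded by an absolute constant, and we send the sign of $W$. The score has kurtosis $1$. By Hölder's inequality,
$$
\mathbb ES^2/\sigma^2=(\mathbb E|W|)^2\ge(\mathbb EW^2)^3/\mathbb EW^4\ge1/200,
$$
which suffices for large $C$.

If $\eta\le1/16$, let $Y$ consist of the sign of $W$ and the integer $\lfloor J|W|/(1+|W|)\rfloor$. The endpoint nearest to zero of the cell containing $W$ is within $(1+|W|)^2/J$ of $W$. Since $\mathbb E(1+|W|)^4\le808$, the symmetric variable $W_1=\mathbb E[W\mid Y]$ satisfies
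$$
\mathbb EW_1^2\ge\mathbb EW^2-808J^{-2}\ge1-\eta,\qquad\mathbb EW_1^4\le100 .
$$
Its kurtosis $K$ is at most $100/(1-\eta)^2$. If $K\le100$, we send $Y$.

Suppose $K>100$. Put $Z=W_1/\|W_1\|_2$, and call a symbol *large* if $Z^2>10$ on it. Large symbols have total probability $p\in(0,\frac1{10}]$. The other symbols contribute at most $10\le K/10$ to $\mathbb EZ^4$.

Let $s=8\eta\le\frac12$. With probability $sp/(1+sp)$, replace $Y$ by an independent copy conditioned to be large. A large symbol has its probability multiplied by $(1+s)/(1+sp)$ and its score divided by $1+s$. Any other symbol has its probability divided by $1+sp$ and keeps its score. In the units of $Z$, the new score $Z'$ is symmetric and satisfies
$$
\mathbb EZ'^2\ge\frac1{(1+s)(1+sp)},\qquad\mathbb EZ'^4\le\frac K{1+sp}\Big(0.1+\frac{0.9}{(1+s)^3}\Big).
$$
The convex function $0.1(1+s)^2+0.9/(1+s)$ is at most $1-0.35s$ on $[0,\frac12]$, as the two agree at the endpoints. So the new kurtosis is at most
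$$
K(1+0.1s)(1-0.35s)\le K(1-2\eta)\le100 .
$$
The new second moment is at least $\sigma^2(1-\eta)/(1+8\eta)^2$, which suffices for large $C$. ∎

**Protocol and accuracy (proof of Lemma 1).** Working upwards, we construct messages whose scores are symmetric and satisfy
$$
\mathbb ES_u^2=\frac{g(u)}{L^2+C},\qquad\mathbb ES_u^4\le100(\mathbb ES_u^2)^2 .\tag{3}
$$
A vertex with $g(u)=0$ sends a constant. A vertex of depth $n$ sends its attenuated spin. Under the first alternative of the lemma, $u$ attenuates and forwards the message of a maximizing child.

Under the second alternative, $u$ attenuates the incoming messages so that the posterior means $t_v$ they give for $X_u$ satisfy
$$
\sigma^2:=\sum_v\mathbb Et_v^2=(1+CL^{-2})\frac{g(u)}{L^2+C}=\frac{g(u)}{L^2}\le L^{-2}.
$$
By Lemma 3, the combined posterior mean $\hat S_u$ is symmetric. Its fourth moment is at most that of the independent sum of the $t_v$, which is at most $100\sigma^4$.

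Under the true joint law, the $t_v$ are conditionally independent given $X_u$, and $\mathbb E[t_v\mid X_u]=X_u\mathbb Et_v^2$. Hence $Q=\sum_vt_v$ satisfies
$$
\mathbb E[\hat S_uQ]=\mathbb E[X_uQ]=\sigma^2,\qquad\mathbb EQ^2\le\sigma^2+\sigma^4 .
$$
The Cauchy–Schwarz inequality gives $\mathbb E\hat S_u^2\ge\sigma^2/(1+\sigma^2)$. Lemma 4, followed by attenuation, gives (3). ∎

**From flows to protocols.** Let $\mu$ be feasible for $\mathrm{Cap}_n(C)$. Put $g(v)=\mu(v)\tau(v)^C\theta^{-2|v|}\in[0,1]$, with $g(v)=0$ if $\mu(v)=0$. If $\mu(u)=0$ or $q(u)=0$, the first alternative of Lemma 1 holds at $u$. Otherwise, Bernoulli's inequality with $q=q(u)$ gives
$$
\theta^2\sum_{v\in\mathrm{ch}(u)}g(v)=g(u)\Big[1-q+q\Big(1+\frac1{L^2q}\Big)^C\Big]\ge(1+CL^{-2})\,g(u).
$$
Thus $I_n\ge\mu(o)/(L^2+C)$, which is the lower bound of Theorem 1. ∎

## Appendix B. Converse of Theorem 1

Fix any $(n,L)$ protocol, and put $M=4L$. The letter $G$, with or without a subscript, denotes a standard Gaussian.

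**Reduction to sums.** The function $x\mapsto\max\{\mathbb E|S_u-x|,\ \mathbb E|S_u+x|\}$ is even, convex and piecewise linear, and it equals $|x|$ outside $[-1,1]$. It therefore equals $\mathbb E|Z_u-x|$ for a symmetric $Z_u\in[-1,1]$, whose law is half its second derivative.

The two functions in the maximum have at most $2L$ breakpoints together. The maximum has at most one further breakpoint between consecutive ones. So $Z_u$ has at most $M$ atoms.

By construction $S_u\preceq Z_u$, and any symmetric variable that dominates $S_u$ also dominates $Z_u$. Lemma 3 gives $S_u\preceq\boxplus_v\,\theta S_v\preceq\boxplus_v\,\theta Z_v\preceq\theta\sum_vZ_v$. Hence
$$
Z_u\preceq\theta\sum_{v\in\mathrm{ch}(u)}Z_v,\tag{4}
$$
with independent summands.

**Tame variables.** Let $\delta=1/80$. Call a variable *$a$-tame* if it has the law of $U+\delta V$ for a symmetric pair $(U,V)$ with
$$
U\preceq\sqrt a\,G,\qquad\mathbb EV^2\le a,\qquad\mathbb EV^4\le9a^2 .
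$$
The variables $U$ and $V$ may be dependent. We need four properties.

(P1) If $Z$ is $a$-tame, then it is $a'$-tame for all $a'\ge a$, and $sZ$ is $s^2a$-tame. Also $\|Z\|_2\le(1+\delta)\sqrt a$ and $\|Z\|_4\le2\sqrt a$. The sum of independent $a$-tame and $a'$-tame variables is $(a+a')$-tame, because $9a^2+6aa'+9a'^2\le9(a+a')^2$.

(P2) If a symmetric $Z$ is dominated by an $a$-tame variable $U'+\delta V'$, then $Z$ is $a$-tame, with $U$ and $V$ odd functions of $Z$. To see this, take a Strassen coupling and multiply $(Z,U',V')$ by an independent uniform sign. Then set $U=\mathbb E[U'\mid Z]$ and $V=\mathbb E[V'\mid Z]$.

(P3) If $U\preceq sG$ and $U'\preceq s'G$, where $s,s'>0$, then $U+U'\preceq(s+s')G$ under any coupling. Indeed, $U+U'$ is a convex combination of $(s+s')U/s$ and $(s+s')U'/s'$.

(P4) If $B$ is centered and $|B|\le h$, then $B\preceq hR\preceq2hG$, where $R$ is a uniform sign. The second step uses $\mathbb E[G\mid\mathrm{sign}\,G]=\sqrt{2/\pi}\,\mathrm{sign}\,G$. In particular, every $Z_u$ is $4$-tame.

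**Absorption of noise.** The next lemma is where the alphabet size enters.

**Lemma 5.** *Let $Z$ take at most $M$ values, with mass function $p$. Let $U\preceq G$ be a function of $Z$. Let $N$ be integrable, symmetric and independent of $Z$, and put $N'=N\,\mathbf 1\{|N|>p(Z)/2\}$. Then*
$$
U+N-N'\preceq G,\qquad\mathbb P(N'\ne0\mid N)\le2M|N| .
$$
*In particular, $\mathbb EN'^2\le2M\,\mathbb E|N|^3$.*

*Proof.* Couple $G$ with $Z$ so that $\mathbb E[G\mid Z]=U$, and condition on $Z=z$. Then $D=G-U$ is centered and has density at most $\varrho=1/(\sqrt{2\pi}\,p(z))$. Let $m$ be a median of $D$, and let $R=\mathrm{sign}(D-m)$. This is a uniform sign, and $\mathbb E[D\mid R]=R\,\mathbb E|D-m|$. Moreover,
$$
\mathbb E|D-m|\ge\int_0^\infty(1-2\varrho x)_+\,dx=\frac1{4\varrho}\ge\frac{p(z)}2 .
$$
Given $Z=z$, the variable $N-N'$ is centered and bounded by $p(z)/2$. By (P4), it is dominated by $D$. Adding $U$ and averaging over $z$ proves the first claim.

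For the second claim, the values $z$ with $p(z)<2|N|$ have total mass at most $2M|N|$. ∎

**Lemma 6.** *There are absolute constants $c_1\in(0,\frac12]$ and $C_1$ with the following property. Let $a,r>0$. Let $Z$ be $a$-tame and take at most $M$ values, and let $N$ be $r$-tame and independent of $Z$.*

(i) *If $M^2r\le a$, then $Z+N$ is $\big(a+C_1r(M^2r/a)^{1/4}\big)$-tame.*

(ii) *In all cases, $Z+N$ is $(a+r-w/2)$-tame, where $w=\min\{c_1a/M^2,\ r/2\}$.*

*Proof.* By scaling, assume $a=1$. By (P2), write $Z=U+\delta V$ with $U,V$ odd functions of $Z$. All pairs constructed below are symmetric, because they change sign when all the underlying variables do.

*Part (i).* Put $\zeta=(M^2r)^{1/4}\le1$. With $N'$ as in Lemma 5,
$$
Z+N=(U+N-N')+\delta(V+N'/\delta),
$$
and the first term is dominated by $G$. We have $\|N\|_4\le2\sqrt r$. Lemma 5 and the Cauchy–Schwarz inequality, applied conditionally on $N$, give
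$$
\begin{aligned}
\mathbb EN'^2&\le2M\,\mathbb E|N|^3\le16r\zeta,\\
\mathbb E[V^2N'^2]&\le3\,\mathbb E\big[N^2(2M|N|)^{1/2}\big]\le24r\zeta,\\
\mathbb EN'^4&\le16r^2\le16r\zeta .
\end{aligned}
$$
Given $Z$, the variable $N'$ is symmetric, so terms odd in $N'$ have mean zero. Hence, for an absolute $C_1$, the second and fourth moments of $V+N'/\delta$ are at most $1+C_1r\zeta$ and $9(1+C_1r\zeta)$. This proves (i).

*Part (ii), step 1: absorb part of the Gaussian.* Write $N=U_N+\delta V_N$ as in the definition of tameness. Apply Strassen's theorem to $U_N$ and symmetrize. This gives a symmetric pair $(G_0,V_N)$, independent of $Z$, with $N\preceq\sqrt r\,G_0+\delta V_N$. By (P2), it suffices to treat
$$
W=Z+\sqrt r\,G_0+\delta V_N .
$$
Let $\rho=\sqrt{w/r}$, let $G_3$ be independent of everything so far, and set
$$
G_1=\rho G_0+\sqrt{1-\rho^2}\,G_3,\qquad G_2=\sqrt{1-\rho^2}\,G_0-\rho G_3 .
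$$
Then $Z,G_1,G_2$ are independent, and $\sqrt r\,G_0=\sqrt w\,G_1+\sqrt{r-w}\,G_2$.

Apply Lemma 5 to the noise $\sqrt w\,G_1$, and let $N'$ now denote its unabsorbed part. Adding the independent term $\sqrt{r-w}\,G_2$ gives $U+\sqrt r\,G_0-N'\preceq\sqrt{1+r-w}\;G$. Put $H=\mathbb E[N'\mid Z,G_0]$. Taking conditional expectations given $(Z,G_0)$ yields
$$
U_*:=U+\sqrt r\,G_0-H\preceq\sqrt{1+r-w}\;G .\tag{5}
$$

*Step 2: the remainder $H$ is small.* Given $(Z,G_0)$, the variable $\sqrt w\,G_1$ is Gaussian with mean $(w/\sqrt r)G_0$. Both $N'$ and $\sqrt w\,G_1-N'$ are odd functions of $G_1$ that are nonnegative for $G_1>0$. So both have conditional means with the sign of $G_0$. Consequently $H=(w/\sqrt r)\,G_0\,\xi$ for some random $\xi\in[0,1]$.

Since $\mathbb E[G_0\mid Z,G_1]=\rho G_1$, we have $\mathbb E[G_0H]=\rho\,\mathbb E[G_1N']=\mathbb EN'^2/\sqrt r$. By Lemma 5,
$$
\mathbb E[G_0^2\xi]=\frac{\mathbb EN'^2}{w}\le2M\sqrt w\;\mathbb E|G|^3\le4\sqrt{c_1}.
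$$
It follows that $\mathbb E(G_0\xi)^4\le\big(\mathbb EG_0^6\cdot\mathbb E[G_0^2\xi]\big)^{1/2}\le(60\sqrt{c_1})^{1/2}$. Fix $c_1\le\frac12$ so that the last quantity is at most $(\delta/100)^4$. Then
$$
\|H/\delta\|_4\le h:=\frac w{100\sqrt r}.
$$

*Step 3: moments of the second component.* We have $W=U_*+\delta V_*$, where
$$
V_*=V+\tilde V,\qquad\tilde V=V_N+H/\delta .
$$
Since $w\le r/2$, we have $(\sqrt r+h)^2\le r+w/40$. Minkowski's inequality gives
$$
\mathbb E\tilde V^2\le r+w/40,\qquad\mathbb E\tilde V^4\le9(r+w/40)^2 .
$$
The independence of $V$ and $V_N$, together with Hölder's inequality, gives
$$
\mathbb E[V^2\tilde V^2]\le(\sqrt r+\sqrt3\,h)^2\le1.02\,r .
$$
Given $Z$, the variable $\tilde V$ is symmetric, because $H$ is odd in $G_0$. With $s=1+r-w/2$, we obtain
$$
\mathbb EV_*^2\le s+w,\qquad\mathbb EV_*^4\le9+7r+9(r+w/40)^2\le9s^2 .\tag{6}
$$
The last inequality follows from $s^2\ge1+\frac32r+r^2-rw$, $(r+w/40)^2\le r^2+rw/10$ and $w\le\frac12$.

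*Step 4: rebalance the two components.* If $\mathbb EV_*^2\le s$, then (5) and (6) show that $W$ is $s$-tame. Otherwise, put
$$
B=V_*\mathbf 1\{|V_*|\le5\sqrt s\},\qquad\nu=2w/s\le1 .
$$
By (6), $\mathbb EB^2\ge s-9s/25\ge s/2$. Hence
$$
\mathbb E(V_*-\nu B)^2=\mathbb EV_*^2-(2\nu-\nu^2)\,\mathbb EB^2\le s+w-\nu s/2=s .
$$
Also $\mathbb E(V_*-\nu B)^4\le\mathbb EV_*^4\le9s^2$. By (P4), $\delta\nu B\preceq\frac w{4\sqrt s}\,G$. So (5) and (P3) give
$$
U_*+\delta\nu B\preceq\Big(\sqrt{s-w/2}+\frac w{4\sqrt s}\Big)G\preceq\sqrt s\,G .
$$
Therefore $W=(U_*+\delta\nu B)+\delta(V_*-\nu B)$ is $s$-tame. ∎

**Lemma 7.** *There is an absolute $\kappa\in(0,1)$ with the following property. Let $Z_1,\dots,Z_d$ be independent, with $Z_i$ being $a_i$-tame and taking at most $M$ values. Then $\sum_iZ_i$ is $F(a_1,\dots,a_d)$-tame.*

*Proof.* Assume $d\ge2$ and $a_1\ge\dots\ge a_d$. Put $r=\sum_{i\ge2}a_i$ and $x=(a_1+r)/(L^2r)$. Call $\lambda'$ *admissible* if the sum is $(a_1+\lambda'r)$-tame. We must show that $(1+x)^{-\kappa}$ is admissible.

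Suppose $r\ge a_1$, so that $x\le2L^{-2}$. Add $Z_2,\dots,Z_d$ one at a time, applying Lemma 6(ii) with $Z=Z_i$ and with $N$ the preceding partial sum. The parameter of $N$ is at least $a_1\ge a_i$, so each step increases it by $(1-c_1/(2M^2))a_i$. Thus $1-c_1x/64$ is admissible.

Suppose $r<a_1$, so that $x\le2a_1/(L^2r)$. Apply Lemma 6(ii) with $Z=Z_1$ and $N=\sum_{i\ge2}Z_i$, which is $r$-tame by (P1). This shows that $1-\min\{c_1x/64,\frac14\}$ is admissible.

In both cases,
$$
1-\frac{c_1}{64}\min\{x,1\}\quad\text{is admissible.}\tag{7}
$$

If $x\ge32$, then $r<a_1$ and $M^2r/a_1\le32/x\le1$. Lemma 6(i) then shows that $C_1(32/x)^{1/4}$ is admissible. Choose an absolute $x_0\ge32$ such that this is at most $(1+x)^{-1/5}$ for all $x\ge x_0$, and put $\kappa=c_1/(64x_0)<\frac15$. This settles the case $x\ge x_0$. For $x\le x_0$, the number in (7) is at most $1-\kappa x\le(1+x)^{-\kappa}$. ∎

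**Proof of Lemma 2.** We show by upward induction that $Z_u$ is $4A(u)$-tame. If $A(u)\ge1$, this follows from (P4). Otherwise it follows from (4), Lemma 7, (P1), (P2) and the homogeneity of $F$. At the root,
$$
\mathbb ES_o^2\le\mathbb EZ_o^2\le4(1+\delta)^2A(o)\le5A(o).\qquad∎
$$

**From the recursion to a flow.** Put $A(u)=1$ at depth $n$. For $|u|<n$, put
$$
F_u=F\big((A(v))_{v\in\mathrm{ch}(u)}\big),\qquad A(u)=\min\{1,\theta^2F_u\}.
$$
Lemma 2 gives $I_n\le5A(o)$.

Define a flow downwards, starting from $\mu(o)=A(o)$. At $u$, write $F_u=a_1+\lambda r$ as in (1). Send the fraction $a_1/F_u$ to a child with the largest value of $A$, and declare it heavy. Send the fraction $\lambda A(v)/F_u$ to each other child $v$. If $u$ has at least two children, then $q(u)=\lambda r/F_u\ge\lambda r/(a_1+r)$, so
$$
1+\frac1{L^2q(u)}\le\frac1\lambda\Big(1+\frac{a_1+r}{L^2r}\Big)=\lambda^{-1/c},\qquad c:=\frac\kappa{1+\kappa}.\tag{8}
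$$
We claim that $\mu(v)\tau(v)^c\le\theta^{2|v|}A(v)$ for all $v$. This holds at the root. If it holds at $u$, then for every child $v$ of $u$, using (8) when the edge is light,
$$
\mu(v)\tau(v)^c\le\mu(u)\tau(u)^c\,\frac{A(v)}{F_u}\le\theta^{2|u|}\,\frac{A(u)}{F_u}\,A(v)\le\theta^{2|v|}A(v).
$$
Since $A\le1$, the flow is feasible for $\mathrm{Cap}_n(c)$. Hence $I_n\le5\mu(o)\le5\,\mathrm{Cap}_n(c)$, which is the upper bound of Theorem 1. ∎
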